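# The Price of Separation on Phase-Incoherent Interference Relay Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Saffar, Alian and Mitran proved that separate source and channel coding is optimal for correlated sources over the phase-incoherent interference relay channel (PI-IRC), under gain conditions that include the exact proportionality $g_{11}/g_{12}=g_{r1}/g_{r2}$. They conjectured that no gain conditions are needed. We disprove the conjecture for this network and determine the worst-case loss at high power with strong links to the relay.

Fix positive gains into the two destinations. Let the noise power be $1$, all transmit powers be $P$, and the transmitter-to-relay gains be at least $P$. Consider the largest ratio, over all finite-alphabet sources, between the source rates of joint and separate coding. As $P\to\infty$, this ratio tends to $1$ if the gains of at least one user are proportional, and to exactly $9/8$ otherwise. Here a separate code does its source encoding at the transmitters and is otherwise arbitrary. In the second case, the ratio stays bounded away from $1$ for each doubly symmetric binary source with crossover probability in $(0,0.09]$.

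At every finite power, under strong interference with an active sum constraint, we also determine exactly when the joint-entropy bound of their theorem holds for all transmitter-to-relay gains. The results hold for both non-ergodic and ergodic phases.

## I. Introduction

A wireless transmitter can often learn the strength of a link more easily than its phase. This matters when the transmitted data are correlated. Over a multiple access channel, correlated sources can be mapped to correlated inputs, and separate source and channel coding is in general suboptimal [2]. If the phases are unknown to the transmitters, correlated inputs cannot be made to add coherently. Abi Abdallah, Knopp and Caire showed that separation is then optimal for the Gaussian multiple access channel [3]. Under gain conditions, the same holds for multiple access relay channels with fading [4] or with time asynchronism [5].

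Saffar, Alian and Mitran [1] proved such theorems for several further networks. One is the PI-IRC, in which transmitter 1 sends a source $U$ to destination 1, transmitter 2 sends a source $V$ to destination 2, and a relay $r$ helps both. Let $g_{jk}$ be the gain from node $j$ to node $k$, let $P_j$ be the power of node $j$, and normalize the noise power to $1$. Put $S_{jk}=g_{jk}^2P_j$ and

$$A_k=\log(1+S_{kk}+S_{rk}),\qquad B_k=\log(1+S_{1k}+S_{2k}+S_{rk}),\qquad k=1,2.$$

In this notation their result is as follows.

**Theorem 1** ([1, Theorem 6]). *Suppose that*

$$g_{11}/g_{12}=g_{r1}/g_{r2}<1,\tag{1}$$

*that $S_{12}\le S_{11}+S_{r1}$ and $B_2\le B_1$, and that $S_{kr}\ge S_{kk}+S_{rk}$ for $k=1,2$. Then reliable communication at one source symbol per channel use requires*

$$H(U|V)\le A_1,\qquad H(V|U)\le A_2,\qquad H(U,V)\le B_2.\tag{2}$$

*If these inequalities are strict, separate coding suffices.*

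The theorem allows arbitrarily strong links to the relay, but (1) confines the other gains to a set of measure zero. It is conjectured in [1] that separation is optimal for all gains. We show that proportionality is essential. Call user 1 *proportional* if $g_{11}/g_{12}=g_{r1}/g_{r2}$, and user 2 *proportional* if $g_{22}/g_{21}=g_{r2}/g_{r1}$. Our results, all for positive gains, are the following.

- Let all powers equal $P$, let $g_{1r},g_{2r}\ge P$, and fix the other gains. As $P\to\infty$, the worst-case loss factor of separation tends to $1$ if some user is proportional, and to $9/8$ otherwise (Theorem 2).
- In the second case, binary sources already suffer a loss factor bounded away from $1$ (Theorem 3).
- At any fixed powers, assume strong interference and an active sum constraint. Then $H(U,V)\le\min(B_1,B_2)$ is necessary for all $g_{1r},g_{2r}$ exactly when the interfering user at some bottleneck destination is proportional (Theorem 4).

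Separation is known to fail on a discrete interference channel [6], and distributed source coding cannot always be separated from network coding [7]. Positive results for other classes of sources and networks appear in [8]. For independent messages, strong-interference conditions were studied for the ergodic fading channel with a relay in [9] and for the channel with a cognitive relay in [10]. We know of no earlier determination of the loss of separation on the PI-IRC.

Several of our tools come from other problems. The comparison of one receiver with two copies of another follows [11], [12]. The channel codes use asymmetric complex signaling [13], arranged in time as in schemes for alternating channel knowledge [14]. We claim no priority for this signaling. It does not conflict with the collapse of degrees of freedom in [15], which assumes channel coefficients with bounded densities. The joint code uses the Gray–Wyner construction [16].

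Section II gives the model and three key lemmas. Sections III, IV and V prove Theorems 2, 3 and 4, and Section VI concludes.

## II. Network Model and Key Lemmas

The source pairs $(U_t,V_t)$ are i.i.d. on finite alphabets, with law $p$ and $H(U,V)>0$. Logarithms are to base 2, and $\log^+x=\max(\log x,0)$.

### A. Interference Relay Channel (IRC)

In each channel use,

$$Y_k=\sum_{j\in\{1,2,r\}}g_{jk}e^{i\theta_{jk}}X_j+Z_k\quad(k=1,2),\qquad Y_r=\sum_{j\in\{1,2\}}g_{jr}e^{i\theta_{jr}}X_j+Z_r .$$

The noises are independent $\mathcal{CN}(0,1)$ variables. The gains are positive and known to all nodes. We call the six gains $g_{jk}$ with $k\in\{1,2\}$ the *destination gains*. Each receiving node knows the phases of its incoming links, and no node knows any other phase. The relay is strictly causal, and node $j$ has average power at most $P_j$.

In the *non-ergodic* model the phases are arbitrary constants, and the error probability is maximized over them. In the *ergodic* model they are uniform and independent across links and time. Every statement below holds in both models.

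Define

$$\alpha_1=\frac{g_{11}}{g_{12}},\quad \beta_1=\frac{g_{r1}}{g_{r2}},\quad \alpha_2=\frac{g_{22}}{g_{21}},\quad \beta_2=\frac{g_{r2}}{g_{r1}}.$$

Thus user $j$ is proportional exactly when $\alpha_j=\beta_j$.

### B. Joint and Separate Codes

**Definition 1.** A *joint code* maps $U^m$ to $X_1^n$ and $V^m$ to $X_2^n$, and specifies the relay functions. Destination 1 estimates $U^m$ and destination 2 estimates $V^m$. Let $\rho_J$ be the supremum of $\lim m/n$ over code sequences with $n\to\infty$ and vanishing error probability.

**Definition 2.** A *separate code* is a joint code formed from two parts.

1. A source code maps each transmitter's sequence to three indices, addressed to destination 1, to destination 2, and to both. Each destination recovers its source from the four indices addressed to it, with vanishing error probability.
2. A channel code, which includes the relay functions, delivers the six indices. Its error probability also vanishes when the indices are independent and uniform.

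Let $\rho_S\le\rho_J$ be the corresponding supremum for separate codes.

The scheme of [1] is the special case in which two Slepian–Wolf indices [17] are addressed to both destinations.

### C. Key Lemmas

In converse arguments we draw the phases independently and uniformly in the non-ergodic model too. This cannot increase the error probability. Let $\mathbf X=(X_1^n,X_2^n,X_r^n)$ and $\mathbf Y_k=Y_k^n$. The data and $\mathbf X$ are jointly independent of the phases and noises at the destinations. All information quantities involving channel outputs are conditioned on the destination phases, which we omit from the notation.

**Lemma 1** (Comparing the destinations). *Let $M$ be a function of the sources or messages.*

*(a) $I(\mathbf X;\mathbf Y_k)\le nB_k$.*

*(b) $I(\mathbf X;\mathbf Y_2|M)\le 2I(\mathbf X;\mathbf Y_1|M)+nc_0$, where $c_0$ depends only on the destination gains.*

*(c) If user 1 is proportional and $X_2^n$ is a function of $M$, then $I(\mathbf X;\mathbf Y_1|M)\le I(\mathbf X;\mathbf Y_2|M)+n\log^+\alpha_1^2$.*

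*The same statements hold with the users exchanged.*

*Proof.* Averaging over the phases removes all cross terms from the received power. The Gaussian bound on entropy then gives (a).

For (b) and (c), let $\mathbf S$ have finite power and let $\mathbf Z\sim\mathcal{CN}(0,I_n)$ be independent of $(\mathbf S,M)$ and the phases. Then

$$I(\mathbf S;\mathbf S+s'\mathbf Z|M)\le I(\mathbf S;\mathbf S+s\mathbf Z|M)+n\log^+(s^2/s'^2).\tag{3}$$

For $s'\ge s$ this is data processing. For $s'<s$ it follows from $h(\mathbf S+s'\mathbf Z|M)\le h(\mathbf S+s\mathbf Z|M)$.

To prove (b), put $\omega=\max_j g_{j2}/(2g_{j1})$ and choose angles $\gamma_j$ with $2\omega g_{j1}\cos\gamma_j=g_{j2}$. With fresh independent noises, define

$$\mathbf Y^{\pm}=\sum_j g_{j1}e^{i(\theta_{j2}\pm\gamma_j)}X_j^n+\mathbf Z^\pm .$$

Each of $\mathbf Y^\pm$ is a statistical copy of $\mathbf Y_1$, and the two are conditionally independent given $\mathbf X$. Hence $I(\mathbf X;\mathbf Y^+,\mathbf Y^-|M)\le2I(\mathbf X;\mathbf Y_1|M)$. The vector $\omega(\mathbf Y^++\mathbf Y^-)$ is the noiseless part of $\mathbf Y_2$ plus noise of variance $2\omega^2$. So (3) gives (b) with $c_0=\log^+(2\omega^2)$.

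To prove (c), subtract the contribution of $X_2^n$ from both outputs. The remaining signal at destination 1 is $\alpha_1(g_{12}e^{i\theta_{11}}X_1^n+g_{r2}e^{i\theta_{r1}}X_r^n)$. This is $\alpha_1$ times a statistical copy of the remaining signal at destination 2, so (3) applies. ∎

For achievability we use the *informed channel* with parameter $\epsilon>0$. Its phases are ergodic, its relay knows all messages in advance, and the noise variance at destination $k$ is

$$N_k=1+\epsilon(g_{1k}^2+g_{2k}^2).$$

Call a sequence of random codes for this channel *admissible* if the following hold, uniformly over the values of the messages.

- The inputs are independent over time and are drawn from finitely many fixed laws, each a finite mixture of centered Gaussians.
- The average powers are below $P_1-\epsilon$, $P_2-\epsilon$ and $P_r$ by a fixed margin.
- The error probability decays exponentially in the block length $n$.

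For the random codes below, the last property follows from threshold decoding and the Chernoff bound whenever the rates are strictly below the stated mutual informations.

**Lemma 2** (Informing the relay). *Take an admissible code. Suppose that transmitter $j$ computes its messages from a data index $D_j$, that every message is a function of $(D_1,D_2)$, and that the total rate $R_D$ of the two indices satisfies*

$$R_D<\log\bigl(1+\epsilon\min(g_{1r}^2,g_{2r}^2)\bigr).\tag{4}$$

*Then, for every fixed $\ell_0$, a deterministic code of length $(\ell_0+1)n$ delivers $\ell_0$ blocks of these messages over the PI-IRC with vanishing error probability. One code can be chosen to do so for any two prescribed distributions of the data.*

*Proof.* Use the block Markov scheme of Table I, with fresh codebooks in each block. The words $\mathbf x_j$ come from the admissible code, and the words $\mathbf f_j$ have i.i.d. $\mathcal{CN}(0,\epsilon)$ entries.

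| Encoder | Block $\ell=1,\dots,\ell_0+1$ |
|---|---|
| 1 | $\mathbf x_1(D_{1,\ell-1})+\mathbf f_1(D_{1,\ell})$ |
| 2 | $\mathbf x_2(D_{2,\ell-1})+\mathbf f_2(D_{2,\ell})$ |
| $r$ | $\mathbf x_r(\hat D_{1,\ell-1},\hat D_{2,\ell-1})$ |

*Table I. Block Markov encoding. Data indices numbered $0$ and $\ell_0+1$ are fixed dummies.*

Multiply every transmitted symbol by an independent uniform phase that is part of the codebook. Each receiving node then sees known ergodic phases, whatever the true phases are. A node whose block would exceed its energy limit sends zero instead. This event has exponentially small probability.

Suppose that the relay's earlier decisions are correct. It subtracts $\mathbf x_1,\mathbf x_2$ and decodes $(D_{1,\ell},D_{2,\ell})$ over a Gaussian multiple access channel, which is possible by (4). The destinations treat $\mathbf f_1,\mathbf f_2$ as noise and so see the informed channel. By the union bound, the error probability averaged over the codebooks is exponentially small for all data and phases. This proves the ergodic case.

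In the non-ergodic case, take a grid of mesh $O(1/n)$ with $O(n^8)$ points for the eight phases. Some realization of the codebooks has vanishing total error over the grid and the two data distributions. Let every node round its known phases to the grid. The energies are $O(n)$, so by the chain rule the relative entropy between the laws of all outputs under the true and the rounded phases is $O(1/n)$. Pinsker's inequality completes the proof. ∎

We always let $\ell_0\to\infty$ afterwards, so the extra block costs no rate.

User 1 sends a symbol $w$ *by conjugation* if transmitter 1 adds $w/g_{12}$ to its input and the relay adds $\bar w/g_{r2}$. For user 2, transmitter 2 adds $w/g_{21}$ and the relay adds $\bar w/g_{r1}$.

**Lemma 3** (Conjugation). *If user $j$ sends $w\sim\mathcal{CN}(0,\nu)$ by conjugation, its image at the other destination lies on a real line known to that destination. In unit Gaussian noise, and for all phases, the mutual informations at the intended and at the other destination are respectively*

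$$\sigma_j(\nu)=\tfrac12\log\bigl(1+(\alpha_j+\beta_j)^2\nu\bigr)+\tfrac12\log\bigl(1+(\alpha_j-\beta_j)^2\nu\bigr),\qquad \tau(\nu)=\tfrac12\log(1+4\nu).$$

*Proof.* With $w'=e^{i(\theta-\theta')/2}w\sim\mathcal{CN}(0,\nu)$,

$$\alpha e^{i\theta}w+\beta e^{i\theta'}\bar w=e^{i(\theta+\theta')/2}\bigl[(\alpha+\beta)\operatorname{Re}w'+i(\alpha-\beta)\operatorname{Im}w'\bigr].$$

At the intended destination $(\alpha,\beta)=(\alpha_j,\beta_j)$. At the other, $(\alpha,\beta)=(1,1)$. ∎

## III. Worst-Case Loss of Separation

In this section and the next, the destination gains are fixed and

$$P_1=P_2=P_r=P,\qquad g_{1r},g_{2r}\ge P.\tag{5}$$

For large $P$, (5) implies the conditions on $S_{1r},S_{2r}$ in Theorem 1. Let $\Gamma=\sup\rho_J/\rho_S$, where the supremum is over all sources.

**Theorem 2** (Price of separation on a PI-IRC). *Under (5), as $P\to\infty$,*

$$\Gamma=\begin{cases}1+O(1/\log P)&\text{if at least one user is proportional,}\\[2pt] 9/8+O(1/\log P)&\text{otherwise.}\end{cases}$$

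*The implied constants depend only on the destination gains.*

The extremal sources are as follows. In the source $\mathcal S_L$, the symbol $U$ is uniform on $2^L$ values. With probability $1/3$, independently of $U$, the symbol $V$ is a copy of $U$. Otherwise $V$ is drawn independently and uniformly. The transmitters are not told which positions are copied.

Write $C^\pm=\log P\pm c$, where $c$ is a sufficiently large constant depending only on the destination gains. We take $P$ large enough that $C^->0$.

### A. Converse

Put $\kappa_1=H(U)+\frac12H(V|U)$ and $\kappa_2=H(V)+\frac12H(U|V)$.

**Lemma 4** (Joint codes). *Under (5), every source satisfies*

$$\rho_J\max(\kappa_1,\kappa_2)\le C^+.\tag{6}$$

*If user 1 is proportional, then for all powers and all $g_{1r},g_{2r}$,*

$$\rho_JH(U,V)\le B_2+\log^+\alpha_1^2.\tag{7}$$

*The symmetric statement holds for user 2.*

*Proof.* Fano's inequality gives

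$$mH(U)\le I(U^m;\mathbf Y_1)+o(n),\qquad mH(V|U)\le I(\mathbf X;\mathbf Y_2|U^m)+o(n).$$

By Lemma 1(b) and (a),

$$m\kappa_1\le I(U^m;\mathbf Y_1)+I(\mathbf X;\mathbf Y_1|U^m)+\tfrac12nc_0+o(n)\le n(B_1+\tfrac12c_0)+o(n).$$

This and its symmetric version give (6). For (7), Fano's inequality and Lemma 1(c) give

$$mH(U,V)\le I(V^m;\mathbf Y_2)+I(\mathbf X;\mathbf Y_1|V^m)+o(n)\le I(\mathbf X;\mathbf Y_2)+n\log^+\alpha_1^2+o(n).$$

Now apply Lemma 1(a). ∎

For $\alpha_1<1$, (7) is the sum bound of [1].

In a separate code, let $J_1=J_1(U^m)$ and $J_2=J_2(V^m)$ be the indices addressed to both destinations. Put $J=(J_1,J_2)$ and

$$\Phi=H(J)+\tfrac34H(U^m|J)+\tfrac34H(V^m|J).$$

**Lemma 5** (Separate codes). *Under (5), every sequence of separate codes satisfies $\Phi\le nC^++o(n)$.*

*Proof.* Let $R_0$ be the total rate of $J$, and let $R_k$ be the total rate of the two indices addressed only to destination $k$. Run the channel code with independent uniform indices. Repeat the proof of (6), replacing $U^m$ by the four indices addressed to destination 1. This gives

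$$R_0+R_1+\tfrac12R_2\le C^++o(1).$$

Averaging with the symmetric bound gives $R_0+\frac34(R_1+R_2)\le C^++o(1)$.

For the source code, $nR_0\ge H(J)$. Fano's inequality gives $nR_1\ge H(U^m|J)-o(n)$ and $nR_2\ge H(V^m|J)-o(n)$. The lemma follows. ∎

The next lemma limits how well two encoders can isolate the copied symbols when neither knows their positions.

**Lemma 6.** *For the source $\mathcal S_L$, every $m$, and all functions $J_1(U^m)$ and $J_2(V^m)$, we have $\Phi\ge\frac32mL$.*

*Proof.* Let $\mathcal C$ be the random set of copied positions, so that $U_{\mathcal C}=V_{\mathcal C}$. The set $\mathcal C$ is independent of $U^m$, and it is also independent of $V^m$. Given $(\mathcal C,U_{\mathcal C})$, the sequences $U^m$ and $V^m$ are independent. Define

$$x=H(U^m|J_1,U_{\mathcal C},\mathcal C),\qquad y=H(V^m|J_2,U_{\mathcal C},\mathcal C),\qquad z=H(U_{\mathcal C}|J,\mathcal C).$$

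Conditional independence gives

$$H(U^m|J,\mathcal C)=x+z,\qquad H(V^m|J,\mathcal C)=y+z,\qquad H(U^m,V^m|J,\mathcal C)=x+y+z.$$

Also $H(U^m,V^m|\mathcal C)=\frac53mL$. Conditioning each term of $\Phi$ on $\mathcal C$ therefore yields

$$\Phi\ge\tfrac53mL-\tfrac14(x+y)+\tfrac12z.\tag{8}$$

The indices $J_1,J_2$ are independent given $(\mathcal C,U_{\mathcal C})$. Hence $I(U_{\mathcal C};J|\mathcal C)\le I(U_{\mathcal C};J_1|\mathcal C)+I(U_{\mathcal C};J_2|\mathcal C)$. Since $H(U_{\mathcal C}|\mathcal C)=\frac13mL$, this reads

$$z\ge H(U_{\mathcal C}|J_1,\mathcal C)+H(V_{\mathcal C}|J_2,\mathcal C)-\tfrac13mL.\tag{9}$$

The set $\mathcal C$ is independent of $(U^m,J_1)$. So the chain rule, as in the proof of Shearer's inequality, gives

$$H(U_{\mathcal C}|J_1,\mathcal C)\ge\sum_t\Pr(t\in\mathcal C)\,H(U_t|J_1,U^{t-1})=\tfrac13H(U^m|J_1)=\tfrac13\bigl[H(U_{\mathcal C}|J_1,\mathcal C)+x\bigr].$$

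Thus $H(U_{\mathcal C}|J_1,\mathcal C)\ge x/2$, and likewise $H(V_{\mathcal C}|J_2,\mathcal C)\ge y/2$. By (9), $z\ge\frac12(x+y)-\frac13mL$. Substituting in (8) gives $\Phi\ge(\frac53-\frac16)mL=\frac32mL$. ∎

Lemmas 5 and 6 show that

$$\rho_S\le \frac{C^+}{3L/2}\qquad\text{for the source }\mathcal S_L.\tag{10}$$

### B. Achievability

*Channel Coding:* Take $\epsilon=1$. By (5), condition (4) holds whenever $R_D\le2\log P$.

Consider three messages on the informed channel. The message $W_0$ need be known only to the relay and is wanted by both destinations. For $j=1,2$, the message $W_j$ is also known to transmitter $j$ and is wanted by destination $j$. Define

$$\Lambda(R_0,R_1,R_2)=\max\left\{R_0+R_1+\tfrac12R_2,\ \ R_0+\tfrac12R_1+R_2,\ \ \tfrac45(R_0+R_1+R_2)\right\}.$$

**Lemma 7.** *Admissible codes with rates $(R_0,R_1,R_2)$ exist if $R_0+R_1+R_2<C^-$. If neither user is proportional, they exist whenever $\Lambda(R_0,R_1,R_2)<C^-$.*

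*Proof.* We use two modes. In the first, only the relay transmits, using a $\mathcal{CN}(0,P/2)$ codebook. Both destinations decode at rate $C^-$. This proves the first claim.

In the second mode, the relay sends a common $\mathcal{CN}(0,P/4)$ codeword in all slots. In addition, user 1 sends a $\mathcal{CN}(0,\nu)$ codeword by conjugation in the odd slots, and user 2 does so in the even slots. The choice $\nu=\frac P4\min(g_{12}^2,g_{21}^2,g_{r1}^2,g_{r2}^2)$ meets the power limits.

In each even slot, destination 1 keeps the real component orthogonal to the line occupied by user 2. From these components it decodes the common codeword at any rate below $\frac14\log(1+g_{r1}^2P/(4N_1))$. It then subtracts that codeword from the odd slots and decodes its own at any rate below $\frac12\sigma_1(\nu/N_1)$. Destination 2 acts symmetrically. Since $\alpha_j\ne\beta_j$, this mode carries the rates $(\frac14C^-,\frac12C^-,\frac12C^-)$.

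Let $\Sigma=R_0+R_1+R_2$ and $s=\min(2R_1,2R_2,\frac45\Sigma)$. Use the second mode for a fraction $s/C^-$ of the time. It carries rate $s/2$ of each of $W_1,W_2$. Its common codeword carries rate $s/4$ of the remaining bits, all of which the relay knows. Send the last $\Sigma-\frac54s\ge0$ in the first mode. The total fraction of time used is $(\Sigma-s/4)/C^-=\Lambda/C^-<1$. ∎

*Separate Source Coding:* Suppose first that some user is proportional. Send Slepian–Wolf indices to both destinations. Lemmas 2 and 7 give $\rho_S\ge C^-/H(U,V)$, while (7) gives $\rho_J\le C^+/H(U,V)$. Hence $1\le\Gamma\le C^+/C^-$, which is the first case of Theorem 2.

From now on suppose that neither user is proportional. Divide the source positions into three groups and code them as in Table II.

| Fraction of positions | To both | To destination 1 only | To destination 2 only |
|---|---|---|---|
| $1/4$ | nothing | $U$, at rate $H(U)$ | $V$, at rate $H(V)$ |
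| $3/8$ | $U$, at rate $H(U)$ | nothing | bin of $V$, at rate $H(V\mid U)$ |
| $3/8$ | $V$, at rate $H(V)$ | bin of $U$, at rate $H(U\mid V)$ | nothing |

*Table II. A separate code. The fractions do not depend on the source.*

Write $a=H(U|V)$, $b=H(V|U)$ and $I=I(U;V)$. Up to arbitrarily small slack, the rates per source symbol are

$$r_0=\tfrac38(a+b)+\tfrac34I,\qquad r_1=\tfrac58a+\tfrac14I,\qquad r_2=\tfrac58b+\tfrac14I.$$

Since $\kappa_1=I+a+\frac b2$ and $\kappa_2=I+b+\frac a2$,

$$r_0+r_1+\tfrac12r_2=\tfrac78\kappa_1+\tfrac14\kappa_2,\qquad r_0+\tfrac12r_1+r_2=\tfrac14\kappa_1+\tfrac78\kappa_2,$$

$$\tfrac45(r_0+r_1+r_2)=\tfrac45(a+b)+I\le\tfrac{27}{32}(a+b)+\tfrac98I=\tfrac9{16}(\kappa_1+\kappa_2).$$

Therefore $\Lambda(r_0,r_1,r_2)\le\frac98\max(\kappa_1,\kappa_2)$.

Apply Lemma 2 with the source-code indices as data, so that $R_D\le\frac54C^-$. The two data distributions are the uniform one and the one induced by the source. With (6), we obtain for every source

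$$\rho_S\ge\frac{8C^-}{9\max(\kappa_1,\kappa_2)}\ge\frac89\,\frac{C^-}{C^+}\,\rho_J.\tag{11}$$

*Joint Coding:* Let $T$ be any finite random variable jointly distributed with $(U,V)$. Each transmitter's data index is its own source sequence, compressed almost losslessly.

The relay thus learns $(U^m,V^m)$. It finds a jointly typical word $T^m$ in a codebook of rate just above $I(U,V;T)$, and uses its index as $W_0$. The messages $W_1,W_2$ are random bin indices of $U^m,V^m$, at rates just above $H(U|T)$ and $H(V|T)$. The transmitters can compute these without knowing $T^m$.

Each destination looks in its bin for the unique sequence jointly typical with $T^m$. By the standard covering and binning lemmas, the error probability vanishes.

Let $\Lambda_T=\Lambda\bigl(I(U,V;T),H(U|T),H(V|T)\bigr)$. Since $\Lambda_T\ge\max(H(U),H(V))$, any source rate below $C^-/\Lambda_T$ allows $R_D<2C^-$. Lemmas 2 and 7 now give

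$$\rho_J\ge C^-/\Lambda_T.\tag{12}$$

For $\mathcal S_L$, take $T=U$ if $U=V$, and let $T$ be an erasure symbol otherwise. With $\pi_0=\Pr(U\ne V)\le2/3$,

$$I(U,V;T)\le1+(1-\pi_0)L,\qquad H(U|T)=H(V|T)=\pi_0L.$$

So $\Lambda_T\le1+\frac43L$. By (10) and (12),

$$\frac{\rho_J}{\rho_S}\ge\frac{9L}{8L+6}\,\frac{C^-}{C^+}.$$

Let $L\to\infty$ and combine this with (11). The result is $\frac98C^-/C^+\le\Gamma\le\frac98C^+/C^-$, which completes the proof of Theorem 2. ∎

The failure also occurs at one source symbol per channel use, which is the setting of the conjecture in [1].

**Corollary 1.** *Suppose that neither user is proportional and that (5) holds. For every sufficiently large $P$, some source can be sent reliably with $m=n$ by joint codes but not by separate codes.*

*Proof.* For large $P$ there is an integer $L$ with $\frac23C^+<L<\frac34(C^--1)$. For $\mathcal S_L$, (10) gives $\rho_S<1$. The construction behind (12) works at a source rate above $1$ for all large block lengths. ∎

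For example, the corollary applies to $g_{11}=g_{22}=g_{r1}=g_{r2}=1$ and $g_{12}=g_{21}=2$, where both cross links are stronger than the direct links.

## IV. Binary Sources

Large alphabets are used above to reach the constant $9/8$. They are not needed for separation to fail.

**Theorem 3** (Binary sources over a PI-IRC). *Let $U,V$ be uniform bits with $\Pr(U\ne V)=\delta\in(0,0.09]$. If neither user is proportional and (5) holds, then $\liminf_{P\to\infty}\rho_J/\rho_S>1$.*

Write $h_\delta=H(V|U)$. The assumption on $\delta$ gives $h_\delta<4/9$. For a law $q$ on $\{0,1\}^2$, define

$$\psi(q)=H_q(U,V)-\tfrac34H_q(U)-\tfrac34H_q(V)=\tfrac14H_q(U|V)+\tfrac14H_q(V|U)-\tfrac12I_q(U;V).$$

Let $\psi_J$ be the maximum of $\int\psi\,d\mu$ over probability measures $\mu$ on the simplex with mean $p$. Let $\psi_S$ be the same maximum when $\mu$ is restricted to the compact set

$$\mathcal Q=\{q:\ \delta^2q_{00}q_{11}=(1-\delta)^2q_{01}q_{10}\}.$$

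Conditioning on $U$ shows that $\psi_J\ge h_\delta/4$.

### A. Converse

Following Kaspi [18], put $T_t=(J,U^{t-1},V_{t+1}^m)$. The chain rule gives

$$H(U^m|V^m,J)\le\sum_tH(U_t|V_t,T_t),\qquad H(V^m|U^m,J)\le\sum_tH(V_t|U_t,T_t),$$

$$I(U^m;V^m|J)\ge\sum_tI(U_t;V_t|T_t).$$

Given $(U^{t-1},V_{t+1}^m)$, the variables $(U_t,V_t)$, $U_{t+1}^m$ and $V^{t-1}$ are independent. The index $J_1$ then depends only on $(U_t,U_{t+1}^m)$, and $J_2$ only on $(V^{t-1},V_t)$. Hence the conditional law of $(U_t,V_t)$ given $T_t$ has the form $p(u,v)f(u)f'(v)$, and so lies in $\mathcal Q$. These conditional laws average to $p$. Therefore

$$\Phi=mH(U,V)-\tfrac14H(U^m|V^m,J)-\tfrac14H(V^m|U^m,J)+\tfrac12I(U^m;V^m|J)\ge m(1+h_\delta-\psi_S).$$

By Lemma 5,

$$\rho_S\le C^+/(1+h_\delta-\psi_S).\tag{13}$$

### B. Achievability

By Carathéodory's theorem, $\psi_J$ is attained by the conditional laws given some finite $T$. Mixing with the version in which $U$ and $V$ are exchanged, we may assume that $H(U|T)=H(V|T)$. The first two terms of $\Lambda_T$ then equal $1+h_\delta-\psi_J$.

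The second formula for $\psi$ gives $I(U;V|T)\le h_\delta-2\psi_J$. So the third term of $\Lambda_T$ is

$$\tfrac45\bigl(H(U,V)+I(U;V|T)\bigr)\le\tfrac45(1+2h_\delta-2\psi_J).$$

This is at most $1+h_\delta-\psi_J$, because $3(h_\delta-\psi_J)\le\frac94h_\delta<1$. By (12),

$$\rho_J\ge C^-/(1+h_\delta-\psi_J).\tag{14}$$

Theorem 3 follows from (13), (14) and the next lemma.

**Lemma 8.** $\psi_S<\psi_J$.

*Proof.* Suppose that $\psi_S=\psi_J$, and let $\mu$ be an optimal measure on $\mathcal Q$. Since $p$ has full support, some affine function dominates $\psi$ and equals $\psi_J$ at $p$.

Both $\psi$ and $p$ are invariant under complementing the two bits together. By averaging, we may take the affine function to be $\lambda_0+\lambda\Delta(q)$, where $\Delta(q)=q_{01}+q_{10}$. Then $\mu$ is concentrated on the maximizers of $\psi-\lambda\Delta$ over the whole simplex, and $\int\Delta\,d\mu=\delta$.

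Complementing $V$ alone preserves $\psi$ and replaces $\Delta$ by $1-\Delta$. So if $\lambda<0$, every maximizer has $\Delta\ge1/2$. If $\lambda=0$, the only maximizer is the uniform law, since $\psi\le\frac14(H_q(U)+H_q(V))\le\frac12$. Both cases contradict $\delta<1/2$. Thus $\lambda>0$, and the matrix $K$ with diagonal entries $1$ and off-diagonal entries $2^{-\lambda}$ is positive definite.

Let $\mathbf a,\mathbf b$ range over nonnegative vectors with $\sum_ua_u^{4/3}=\sum_vb_v^{4/3}=1$. By Gibbs' inequality,

$$\psi(q)-\lambda\Delta(q)=\max_{\mathbf a,\mathbf b}\sum_{u,v}q_{uv}\log\frac{K_{uv}a_ub_v}{q_{uv}}.$$

For fixed $\mathbf a,\mathbf b$, the sum has maximum $\log\mathbf a^{\mathsf T}K\mathbf b$, attained only at $q_{uv}\propto K_{uv}a_ub_v$. So every maximizer $q$ has this form, with $(\mathbf a,\mathbf b)$ maximizing $\mathbf a^{\mathsf T}K\mathbf b$.

If $\mathbf a\ne\mathbf b$, then $2\mathbf a^{\mathsf T}K\mathbf b<\mathbf a^{\mathsf T}K\mathbf a+\mathbf b^{\mathsf T}K\mathbf b$, and the pair is not maximizing. Hence $\mathbf a=\mathbf b$ and $q_{01}=q_{10}=\Delta/2$.

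If such a $q$ also lies in $\mathcal Q$, then

$$(1-\delta)\Delta/2=\delta\sqrt{q_{00}q_{11}}\le\delta(1-\Delta)/2.$$

So $\Delta\le\delta$, with equality only for $q=p$. Since $\Delta$ has mean $\delta$, the measure $\mu$ is the point mass at $p$. But then $\psi_J=\psi(p)=h_\delta-\frac12<h_\delta/4$, a contradiction. ∎

## V. The Entropy Conditions at Finite Power

We now drop (5) and ask when the last inequality of (2) remains necessary. Write $k'=3-k$ for the user that interferes at destination $k$.

**Theorem 4** (Validity of the sum bound). *Fix any positive powers and destination gains such that*

$$S_{11}+S_{r1}\le S_{12}+S_{r2},\qquad S_{22}+S_{r2}\le S_{21}+S_{r1},\qquad B:=\min(B_1,B_2)<A_1+A_2.\tag{15}$$

*(a) Suppose that user $k'$ is proportional for some $k$ with $B_k=B$. Then, for all $g_{1r},g_{2r}$, reliable communication with $m=n$ requires $H(U,V)\le B$.*

*(b) Otherwise, some pair of independent sources with $H(U,V)>B$ can be sent reliably with $m=n$ for all sufficiently large $g_{1r},g_{2r}$.*

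### A. Converse

If user $k'$ is proportional, (15) gives $\alpha_{k'}\le1$. Part (a) is then (7) or its symmetric version.

### B. Achievability

By Lemma 3, we can fix $\nu$ so large that $\sigma_{k'}(\nu)>\tau(\nu)$ for every $k$ with $B_k=B$. We omit the argument $\nu$ below. Let $\eta>0$ be small, and use the informed channel with $\epsilon=\eta^2$.

*Channel Coding:* Take independent variables $Q_1,Q_2\sim\text{Bernoulli}(\eta)$ and $w_1,w_2\sim\mathcal{CN}(0,\nu)$, and independent centered circular Gaussians $G_1,G_2,G_r$. Set

$$X_1=G_1+\frac{Q_1w_1}{g_{12}},\qquad X_2=G_2+\frac{Q_2w_2}{g_{21}},\qquad X_r=G_r+\frac{Q_1\bar w_1}{g_{r2}}+\frac{Q_2\bar w_2}{g_{r1}}.$$

Choose the variances of the $G_j$ so that $\mathbb E|X_j|^2=P_j-2\eta^2$.

Split each message into a public and a private part, as in [19]. The public part of user $j$ selects $(Q_j^n,G_j^n)$, and its private part selects $w_j^n$. The pair of public parts selects $G_r^n$. Destination $k$ decodes both public parts and then its own private part.

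With $\Omega=(Q_1,Q_2,G_1,G_2,G_r)$, decoding succeeds if, for $j,k\in\{1,2\}$,

$$R_j^{\rm pub}<I(Q_j,G_j,G_r;Y_k|Q_{j'},G_{j'}),\tag{16}$$

$$R_1^{\rm pub}+R_2^{\rm pub}<I(\Omega;Y_k),\qquad R_k^{\rm pr}<I(w_k;Y_k|\Omega).\tag{17}$$

We estimate these quantities as $\eta\to0$. In (16), condition also on $Q_j$ and keep only the event $Q_1=Q_2=0$. This shows that the right side is at least $\log(1+S_{jk}+S_{rk})-O(\eta)$. By (15), that is at least $A_j-O(\eta)$.

Conditioning on $(Q_1,Q_2)$ and applying Lemma 3 gives

$$I(w_k;Y_k|\Omega)=\eta\sigma_k+O(\eta^2),\qquad I(w_1,w_2;Y_k|\Omega)=\eta(\sigma_k+\tau)+O(\eta^2).\tag{18}$$

Next we show that the rare symbols cost only $o(\eta)$ in total mutual information. The argument is the one used for capacity per unit cost [20].

Write $Y_k=G+\Xi$ with $\Xi=Q_1\xi_1+Q_2\xi_2$, where $\xi_j$ is the received image of $w_j$. Let $s=2^{B_k}$ and $d=\mathbb E|\xi_1|^2+\mathbb E|\xi_2|^2$. Since $\mathbb Ew_j^2=0$, the number $d$ does not depend on the phases, and $G\sim\mathcal{CN}(0,s_\eta)$ with $s_\eta=s-\eta d+O(\eta^2)$. Thus

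$$I(\Omega,w_1,w_2;Y_k)=\log\frac{s_\eta}{N_k}+I(\Xi;Y_k)=B_k-\frac{\eta d}{s}\log e+I(\Xi;Y_k)+O(\eta^2).\tag{19}$$

Let $\Pi_\eta$ be the law of $Y_k$ given the phases. Keeping only the events on which exactly one $Q_j$ equals $1$,

$$I(\Xi;Y_k)\ge\eta(1-\eta)\sum_{j=1}^2\mathbb E\,D\bigl(\mathcal{CN}(\xi_j,s_\eta)\,\big\|\,\Pi_\eta\bigr).$$

For all phases, $\Pi_\eta$ converges weakly to $\mathcal{CN}(0,s)$. Lower semicontinuity of relative entropy and Fatou's lemma give $I(\Xi;Y_k)\ge(\eta d/s)\log e-o(\eta)$. By (18) and (19),

$$I(\Omega;Y_k)\ge B_k-\eta(\sigma_k+\tau)-o(\eta).\tag{20}$$

Choose the total public rate $\eta^2$ below the smaller of the two right sides of (20), and divide it in the ratio $A_1:A_2$. Since $B<A_1+A_2$, (16) holds for small $\eta$. Adding the private rates from (17) and (18), we obtain rates $R_1,R_2$ with

$$R_1+R_2=\min_k\bigl[B_k+\eta(\sigma_{k'}-\tau)\bigr]-o(\eta).$$

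This exceeds $B$ for small $\eta$. Indeed, for each $k$, either $B_k>B$ or $\sigma_{k'}>\tau$. Fix such an $\eta$.

*Source Coding:* Take independent sources with $H(U)<R_1$, $H(V)<R_2$ and $H(U)+H(V)>B$, and compress each one. Lemma 2 applies as soon as $\log(1+\eta^2\min(g_{1r}^2,g_{2r}^2))>R_1+R_2$. This proves (b). ∎

**Corollary 2.** *Take positive gains and powers satisfying Theorem 1, with $B_2<B_1$. After any sufficiently small nonzero change of $g_{r1}$, the condition $H(U,V)\le B_2$ is no longer necessary once $g_{1r},g_{2r}$ are large enough.*

*Proof.* We check that all three inequalities in (15) are strict at the original gains. The first is strict by (1). For the second, $B_2<B_1$ gives $S_{21}+S_{r1}>S_{22}+S_{r2}+S_{12}-S_{11}$, and $S_{12}>S_{11}$. For the third,

$$2^{A_1+A_2}>1+S_{11}+S_{r1}+S_{22}+S_{r2}\ge2^{B_2}.$$

A small change of $g_{r1}$ therefore preserves (15) and $B_2<B_1$, and it makes user 1 non-proportional. Apply Theorem 4(b). ∎

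## VI. Conclusion

The proportionality assumption in the PI-IRC theorem of [1] cannot be removed. With equal high powers and the strong relay links of (5), separation is asymptotically optimal for all sources exactly when some user is proportional. For all other positive destination gains, its worst-case loss factor tends to $9/8$. At finite power and under (15), proportionality also decides whether the joint-entropy bound holds for all relay links.

Two questions remain open. First, we have not optimized the growth of $g_{1r},g_{2r}$ in (5), and Theorems 2 and 3 say nothing about relay gains that stay fixed as $P$ grows. Second, our joint code is digital. Its advantage comes from source coding at the relay, which neither the scheme of [1] nor Definition 2 includes. We do not know whether a layered architecture that lets the relay recompress the sources is asymptotically optimal for every source.
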